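# A short convergence proof for DCA with successive DC decomposition in DC fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Le Thi and Pham Dinh minimize a sum of squared differences of finite convex functions on $\mathbb R^n$ by a DC (Difference of Convex functions) algorithm whose decomposition changes at each iteration. They show that the objective never increases and that, when the iterates and subgradients are bounded, each limit point is critical for a limiting decomposition. We derive both assertions from one three-line inequality, in which a reflection about the current iterate eliminates the subgradient of the second DC component. The proof needs no conjugate functions and neither boundedness assumption. We also show that criticality does not depend on the affine minorizations chosen at the limit point.

*Keywords:* DC programming, DCA, successive DC decomposition, DC fitting, critical point

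## 1. Introduction

In least-squares fitting, one seeks a parameter $\alpha\in\mathbb R^n$ for which a model $f(\cdot,\alpha)$ matches data $(x_i,y_i)$, $i=1,\dots,m$. In DC fitting, each residual $p_i(\alpha):=f(x_i,\alpha)-y_i$ is a difference of convex functions. The problem is then

$$
\min\Big\{F(\alpha):=\sum_{i=1}^m[p_i(\alpha)]^2:\ \alpha\in\mathbb R^n\Big\},\qquad p_i=p_{i1}-p_{i2},\tag{1}
$$

where the functions $p_{ij}:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth. Continuous piecewise-linear fitting is a special case.

Given a decomposition $F=G-H$ with $G,H$ convex, the DC Algorithm (DCA) repeatedly linearizes $H$ and minimizes the resulting convex function [2]. It looks for a *critical point* of $G-H$, that is, a point where $\partial G$ and $\partial H$ intersect. The variant with *successive DC decomposition* [3, 4] also renews $G$ and $H$ at each step. Ho, Le Thi and Pham Dinh [1] designed such a scheme for (1), called $\mathrm{DCA}^k$. Their main result, [1, Theorem 2], establishes its convergence properties. Its proof compares primal and dual objective values and relies on convergence results for sequences of conjugate functions.

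Shorter arguments are known in related settings. Niu [5, Theorem 3.4] gives the closed-graph proof for a fixed decomposition with a strongly convex component. The closest argument to ours is that of Razaviyayn, Hong and Luo [6, Theorem 1] for successive minimization of upper bounds. Their theorem requires each upper bound to have the same directional derivatives as the objective at the current iterate. Neither theorem covers $\mathrm{DCA}^k$ (see Appendix A). We do borrow from [6] the idea of comparing the next objective value with the upper bound at an arbitrary trial point before taking limits. This comparison also underlies gap estimates for the standard DCA (see, e.g., [7, Section 2.1]).

**Contributions:** We prove [1, Theorem 2] without its boundedness assumptions. The step that we add to the usual comparison is to pair the trial point $\alpha^k+d$ with its reflection $\alpha^k-d$. This leaves a single inequality between function values. Setting $d=0$ gives descent, and passing to the limit gives criticality. A separate result, not needed for this proof, extends the conclusion to every choice of affine minorizations at the limit point.

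Section 2 contains the algorithm and the complete convergence proof. Section 3 treats the choice of minorizations, Section 4 compares the proofs, and Section 5 concludes.

## 2. Convergence of DCA with successive DC decomposition

We use two textbook facts about convex functions $\varphi,\psi:\mathbb R^n\to\mathbb R$.

**(A)** The function $\varphi$ is locally Lipschitz and has a subgradient at every point. Its subgradients at the points of a bounded set form a bounded set [8, Theorems 10.4, 23.4 and 24.7].

**(B)** The sum rule $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ holds [8, Theorem 23.8].

### 2.1. The scheme $\mathrm{DCA}^k$ for the problem (1)

We recall the construction of [1]. Take a point $\bar\alpha$ and a family $\gamma=(\gamma_{ij})$ with $\gamma_{ij}\in\partial p_{ij}(\bar\alpha)$ for $i=1,\dots,m$ and $j=1,2$. Put

$$
l_{ij}(\alpha):=p_{ij}(\bar\alpha)+\langle\gamma_{ij},\alpha-\bar\alpha\rangle,\qquad l_i:=\max\{-l_{i1},-l_{i2}\},
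$$

$$
G:=2\sum_{i=1}^m\big\{[p_{i1}+l_i]^2+[p_{i2}+l_i]^2\big\},\qquad H:=\sum_{i=1}^m[p_{i1}+p_{i2}+2l_i]^2.\tag{2}
$$

Each function $p_{ij}+l_i$ is convex, and $p_{ij}+l_i\ge p_{ij}-l_{ij}\ge0$. Hence $G$ and $H$ are finite and convex. The identity $2(a^2+b^2)-(a+b)^2=(a-b)^2$ gives $G-H=F$. We call $(G,H)$ the *decomposition at* $(\bar\alpha,\gamma)$.

Since the $p_{ij}$ are continuous, the expressions (2) for $G(\alpha)$ and $H(\alpha)$ are jointly continuous in $(\alpha,\bar\alpha,\gamma)$.

**Algorithm $\mathrm{DCA}^k$**

**Initialization:** Choose $\alpha^0\in\mathbb R^n$.

**For** $k=0,1,2,\dots$

1. Choose $\gamma^k_{ij}\in\partial p_{ij}(\alpha^k)$ and form the decomposition $(G^k,H^k)$ at $(\alpha^k,\gamma^k)$.
2. Choose $\beta^k\in\partial H^k(\alpha^k)$.
3. Choose $\alpha^{k+1}\in\operatorname{argmin}\{G^k(\alpha)-\langle\beta^k,\alpha\rangle:\alpha\in\mathbb R^n\}$.

All choices are arbitrary. As in [1], speaking of a sequence generated by the algorithm presupposes that the minima in step 3 are attained.

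### 2.2. Convergence properties

**Theorem 1.** *Let $\{\alpha^k\}$ be generated by $\mathrm{DCA}^k$ for the problem (1).*

*i) $F(\alpha^{k+1})\le F(\alpha^k)$ for all $k$.*

*ii) If $\alpha^*$ is a limit point of $\{\alpha^k\}$, then $\{(\alpha^k,\gamma^k)\}$ has a limit point of the form $(\alpha^*,\gamma^*)$. For any such $\gamma^*$, we have $\gamma^*_{ij}\in\partial p_{ij}(\alpha^*)$, and the decomposition $(G^\infty,H^\infty)$ at $(\alpha^*,\gamma^*)$ satisfies*

$$
\partial G^\infty(\alpha^*)\cap\partial H^\infty(\alpha^*)\neq\emptyset .
$$

The pair $(G^\infty,H^\infty)$ is the one constructed in [1], so this statement contains [1, Theorem 2].

*Proof.* For every $k$ and every $d\in\mathbb R^n$,

$$
\begin{aligned}
F(\alpha^{k+1})&\le G^k(\alpha^{k+1})-H^k(\alpha^k)-\langle\beta^k,\alpha^{k+1}-\alpha^k\rangle\\
&\le G^k(\alpha^k+d)-H^k(\alpha^k)-\langle\beta^k,d\rangle\\
&\le G^k(\alpha^k+d)+H^k(\alpha^k-d)-2H^k(\alpha^k).
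\end{aligned}\tag{3}
$$

The second inequality is the minimality of $\alpha^{k+1}$. The first and third are the subgradient inequality for $\beta^k\in\partial H^k(\alpha^k)$, evaluated at $\alpha^{k+1}$ and at $\alpha^k-d$.

i) Take $d=0$ in (3).

ii) By (A), $\gamma^k$ is bounded along any subsequence on which $\alpha^k\to\alpha^*$. So a limit point $(\alpha^*,\gamma^*)$ exists. Fix any such point and a subsequence converging to it. The inequalities $p_{ij}(\alpha)\ge p_{ij}(\alpha^k)+\langle\gamma^k_{ij},\alpha-\alpha^k\rangle$ persist in the limit, so $\gamma^*_{ij}\in\partial p_{ij}(\alpha^*)$.

By i) and the continuity of $F$, we have $F(\alpha^*)\le F(\alpha^{k+1})$ for all $k$. Thus (3) and the joint continuity of (2) give

$$
F(\alpha^*)\le G^\infty(\alpha^*+d)+H^\infty(\alpha^*-d)-2H^\infty(\alpha^*)\qquad\text{for all }d\in\mathbb R^n .
$$

Equality holds at $d=0$, so $d=0$ minimizes the convex function on the right. By (B), $0\in\partial G^\infty(\alpha^*)-\partial H^\infty(\alpha^*)$. $\square$

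## 3. Choice of the affine minorizations at the limit point

A nonsmooth function $p_{ij}$ can have several affine minorizations at $\alpha^*$. The statement of [1, Theorem 2] does not specify one, while its proof uses a limit of those chosen by the algorithm. The next result shows that every choice is valid.

**Theorem 2.** *Let $(G,H)$ and $(\tilde G,\tilde H)$ be decompositions of the form (2) at the same point $\bar\alpha$, built from two families of subgradients. Then $\bar\alpha$ is critical for $G-H$ if and only if it is critical for $\tilde G-\tilde H$. In particular, a limit point $\alpha^*$ of $\mathrm{DCA}^k$ is critical for every decomposition (2) at $\alpha^*$.*

*Proof.* For the decomposition $(G,H)$, set

$$
\lambda_i:=l_{i1}-l_{i2},\qquad e_i:=p_{i1}+p_{i2}-l_{i1}-l_{i2},\qquad r_i:=|p_i(\bar\alpha)|=|\lambda_i(\bar\alpha)|.
$$

Since $2l_i=|\lambda_i|-l_{i1}-l_{i2}$, the $i$-th term of $H$ is

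$$
(e_i+|\lambda_i|)^2=2r_ie_i+\lambda_i^2+e_i\,(e_i+2|\lambda_i|-2r_i).
$$

Both factors of the last product are locally Lipschitz and vanish at $\bar\alpha$. The product is therefore $O(\|\alpha-\bar\alpha\|^2)$. As $\lambda_i$ and $l_{ij}$ are affine, it follows that

$$
H-2\sum_{i=1}^m r_i\,(p_{i1}+p_{i2})
$$

is differentiable at $\bar\alpha$.

The same holds for $\tilde H$, with the same numbers $r_i$. Hence the function $\tilde G-G=\tilde H-H$ has a gradient $v$ at $\bar\alpha$. For a finite convex function $\varphi$, we have $\beta\in\partial\varphi(\bar\alpha)$ exactly when $\langle\beta,d\rangle\le\varphi'(\bar\alpha;d)$ for all $d$ [8, Theorem 23.2]. Consequently,

$$
\partial\tilde G(\bar\alpha)=\partial G(\bar\alpha)+v,\qquad \partial\tilde H(\bar\alpha)=\partial H(\bar\alpha)+v.
$$

This proves the equivalence. The last assertion follows from Theorem 1. $\square$

## 4. Comparison with existing proofs

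*a) The proof in [1].* That proof extracts limits of both $\gamma^k$ and $\beta^k$, and rewrites the iteration as two Fenchel equalities. It shows that the primal and dual objective values have a common limit. It also needs the conjugate values $(G^k)^*(\beta^k)$ and $(H^k)^*(\beta^k)$ to converge while both the functions and their arguments vary, and for this it invokes outside results. Of these steps, the proof of Theorem 1 keeps only the extraction of $\gamma^*$, which serves to define $G^\infty$ and $H^\infty$.

*b) The upper-bound argument in [6].* Although the theorem of [6] does not apply, its proof can be adapted to $\mathrm{DCA}^k$. One stops at the second line of (3), assumes or proves that $\beta^k$ is bounded along the subsequence, and extracts a limit $\beta^*$. Passing to the limit in that line gives $\beta^*\in\partial G^\infty(\alpha^*)$. A second passage to the limit, in the subgradient inequality for $H^k$, gives $\beta^*\in\partial H^\infty(\alpha^*)$. We have not seen this adaptation in print. Like the proof in [1], it identifies a common subgradient.

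The reflection replaces the bound on $\beta^k$, the extraction of $\beta^*$ and the second passage to the limit by one use of the sum rule. This saving is smaller than the one over [1].

## 5. Conclusions

For the problem (1) with finite convex $p_{ij}$, both convergence properties of $\mathrm{DCA}^k$ follow from inequality (3), continuity and the sum rule. Boundedness of the iterates serves only to guarantee that a limit point exists. Every limit point is critical for the decomposition (2) at that point, whichever affine minorizations are used.

## Appendix A.

We give a run of $\mathrm{DCA}^k$ to which [5, Theorem 3.4] and [6, Theorem 1] do not apply. It rests on the well-known gap between criticality and directional stationarity (see, e.g., [9, Section 3]).

Let $m=n=1$, $p_{11}(\alpha)=1+\max\{\alpha,2\alpha\}$ and $p_{12}=0$. At $\bar\alpha=0$, choose $\gamma_{11}=2$ and $\gamma_{12}=0$. Then $l_1(\alpha)=\max\{-1-2\alpha,0\}$ vanishes near $0$, so $H=F$ and $G=2F$ there. This gives

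$$
\partial H(0)=[2,4],\qquad\partial G(0)=[4,8].
$$

Thus $\alpha^k=0$, $\beta^k=4$ is a run of $\mathrm{DCA}^k$, yet $F'(0;-1)=-2$. The conclusion of [6, Theorem 1], that all directional derivatives at a limit point are nonnegative, fails for this run.

Now add a second coordinate on which $p_{11}$ and $p_{12}$ do not depend. Neither DC component is strongly convex, and $\alpha^k=(0,(-1)^k)$, $\beta^k=(4,0)$ is a bounded run. The property $\alpha^{k+1}-\alpha^k\to0$, on which the proof of [5, Theorem 3.4] relies, fails for it.
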